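# Sharp Convergence Rates for Recursive Optimal Stopping in Optimal Switching with Nondegenerate Spreads

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal switching on a finite horizon can be solved through the values $J^k$ of the problems with at most $k$ switches. Ludkovski proved that $J^k$ increases to the true value $J$, and that a time grid approximates each fixed $J^k$ to order $\sqrt{\Delta t}$. We sharpen both statements, for uncontrolled dynamics and constant switching costs obeying the triangle inequality.

Suppose the differences between reward rates are Itô processes with drift of linear growth and volatility bounded above and away from zero. If each switch costs $c\in[0,1]$, then in every such model
$$K^{-1}k^{-2}e^{-Kc^{2/3}k^2}\le J-J^k\le Kk^{-2}e^{-c^{2/3}k^2/K},$$
with $K$ independent of $c$ and $k$. The upper bound $Kk^{-2}$ holds for all cost matrices under moment conditions on the coefficients and the inverse volatilities. These conditions cover the usual spark spreads.

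For Itô rewards sampled exactly, the grid error is $O(\Delta t)$ uniformly in $k$ and in the costs. For Lipschitz rewards of an exactly sampled, uniformly elliptic diffusion with bounded Lipschitz coefficients, and fixed positive costs, the two errors together are $O(\Delta t+e^{-k^2/K})$.

## 1 Introduction

The holder of a tolling agreement moves a plant between production regimes and pays for each move. Ludkovski [14] values such a contract by a cascade of optimal stopping problems. His Theorems 1 and 2 show that the $k$-th layer is the value $J^k$ of the contract with at most $k$ switches, and that $J^k\to J$. No rate is given. His Theorem 6 bounds the time discretization error of a fixed layer by $O(\sqrt{\Delta t})$, with a constant that grows with $k$.

Computing time is proportional to the number of layers, so one wants to know how many are needed. The same question arises when a contract caps the number of switches, since $J-J^k$ is then the price of the cap. The best bounds we know in the later literature are geometric in $k$, and they degenerate as the switching cost $c$ tends to zero.

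We determine the behavior in both parameters. Assume that the spreads between regimes have drift of linear growth and volatility bounded above and away from zero, and that all switches cost $c\le1$. Then $J-J^k$ is of order $k^{-2}$ until $k$ reaches $c^{-1/3}$, and it decays like a Gaussian afterwards. The number of layers needed for accuracy $\varepsilon$ is, up to constant factors,
$$c^{-1/3}\sqrt{\log\big(1+c^{2/3}/\varepsilon\big)}. \tag{1.1}$$
A geometric bound asks for about $c^{-1}\log(1/(c\varepsilon))$ layers. Our lower bound holds in every model of the class, with any number of regimes. Neither bound uses a Markov property or any regularity of the switching boundaries.

The main tool is a way of pruning a strategy: we follow it only when doing so raises the current reward rate by a prescribed amount. These increments add up to a quantity that does not grow with the number of switches. Raising the threshold as the budget runs out therefore enforces the cap at little cost.

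Section 2 sets up the problem and reviews earlier work. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 shows that, under exact sampling, the time grid costs $O(\Delta t)$ uniformly in $k$. It also treats the Lipschitz rewards of [14, Theorem 6]. Section 6 lists open questions.

## 2 Problem Setup

### 2.1 Operating Strategies

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial, and let $W$ be a $d$-dimensional Brownian motion for this filtration. There are $M\ge2$ regimes. Regime $i$ pays at a continuous adapted rate $\Psi^i_t$, which in [14] is $\psi_i(t,X_t)$. We assume that $\Psi^*=\max_i\sup_{t\le T}|\Psi^i_t|$ is integrable.

The switching costs are constants with
$$C_{i,i}=0,\qquad 0\le C_{i,l}\le C_{i,j}+C_{j,l}.$$
Zero costs are allowed. We measure the costs by
$$\bar c=\max_{i,j}C_{i,j},\qquad \underline c=\min_{i\ne j,\ j\ne l}\min\big\{C_{i,j},\ C_{i,j}+C_{j,l}-C_{i,l}\big\}.$$
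If every switch costs $c$, then $\underline c=\bar c=c$.

A *strategy* is an adapted, right-continuous, regime-valued process $u$ on $[0,T)$ with a finite number $N(u)$ of switches. The initial regime $u_{0-}=i_0$ is fixed, and a switch at time $0$ is counted. Write $\Gamma_t(u)=\sum_{s\le t}C_{u_{s-},u_s}$ for the cost paid up to $t$, and $\Gamma(u)$ for the total cost.

We say that $v$ is *extracted* from $u$ if, on every path, the regimes visited by $v$ form a subsequence of those visited by $u$. By the triangle inequality, in that case
$$N(v)\le N(u),\qquad \Gamma(v)\le\Gamma(u). \tag{2.1}$$

### 2.2 Control Problem and Assumptions

Set
$$H(u)=\int_0^T\Psi^{u_t}_t\,dt-\Gamma(u),\qquad J=\sup_u\mathbb EH(u),\qquad J^k=\sup_{N(u)\le k}\mathbb EH(u).$$
By [14, Theorem 1], $J^k$ is the $k$-th layer of the recursion. Freezing $u$ after its $k$-th switch lowers $H(u)$ by at most $2T\Psi^*1_{\{N(u)>k\}}$. Hence, in computing $J$, we may restrict to strategies with $N(u)$ bounded.

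The *spreads* are $S^{i,j}=\Psi^j-\Psi^i$. Put $s_0=\max_{i,j}|S^{i,j}_0|$ and $S^*=\max_{i,j}\sup_t|S^{i,j}_t|$.

**Assumption 1.** *We have $d\Psi^i_t=b^i_t\,dt+\sigma^i_t\cdot dW_t$ with progressively measurable coefficients, and $\max_i\sup_t(|b^i_t|+|\sigma^i_t|)$ has moments of all orders.*

Write $b^{i,j}=b^j-b^i$ and $\sigma^{i,j}=\sigma^j-\sigma^i$.

**Assumption 2.** *The variable $\max_{i\ne j}\sup_t|\sigma^{i,j}_t|^{-1}$ has moments of all orders.*

**Assumption 3.** *We have $\bar c\le1$, and there is $\Lambda\ge1$ such that for all $i\ne j$ and all $t$,*
$$\Lambda^{-1}\le|\sigma^{i,j}_t|\le\Lambda,\qquad |b^{i,j}_t|\le\Lambda(1+|S^{i,j}_t|).$$

Assumptions 1 and 2 hold for affine rewards with distinct slopes when the prices are exponential Ornstein–Uhlenbeck processes with an invertible volatility matrix. Indeed, $|\sigma^{i,j}_t|$ is then at least a constant times the smallest price. This covers Examples 4.2 and 4.4 of [14], without operational delay. Assumption 3 implies Assumption 2, and it holds for the mean-reverting spread of Example 4.1 there.

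Below, $K$ and $\kappa$ are positive constants that may change from line to line. They never depend on $k$, $\Delta t$ or the strategy. Except in Section 5.2, they do not depend on the costs. Under Assumption 3, the constants of Sections 3 and 4 depend only on $M,T,\Lambda,s_0$.

### 2.3 Relation to Existing Literature

The recursion of [14] was developed further by Carmona and Ludkovski [4]. Djehiche, Hamadène and Popier [7] proved its convergence, and the existence of an optimal strategy, for general adapted data. Remark 3 of [14] suggests estimating $J-J^k$ by counting crossings of the switching boundaries. Our lower bound is in that spirit.

For positive costs, Gassiat, Kharroubi and Pham [9] bound the second moment of the number of switches. Chassagneux and Richou [5] bound all its moments. This gives $J-J^k=O(k^{-p})$ for each $p$, with constants depending on the costs.

Geometric convergence of iterated stopping goes back to Hanouzet and Joly [10]. For discrete monotone switching systems, Reisinger and Zhang [15, Theorem 3.4] obtain a bound of the form $Kc^{-1}(1-\kappa c)^k$ and point out its deterioration for small $c$. The exponent $1/3$ in our results is that of Dixit's cube-root law for the hysteresis band [6]. Proposition 1 is a non-Markovian version of one half of that law.

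For the time grid, [9, Theorem 3.1] gives order $\sqrt{\Delta t}$ for constant costs and an exactly sampled state, with a logarithmic loss for state-dependent costs. These are the rates used in [1] and, recently, in [12]. The papers [5, 9] allow features that we exclude, such as nonlinear drivers or regime-dependent dynamics. For a single stopping time, first order is known under additional regularity [3, 8].

## 3 Truncation Error

### 3.1 Pruning a Strategy

Fix a strategy $u$ and thresholds $\delta_1,\delta_2,\ldots\in(0,\infty]$. Put $\theta_0=0$, $\xi_0=i_0$, and
$$\theta_n=\inf\big\{t\in[\theta_{n-1},T): S^{\xi_{n-1},u_t}_t\ge\delta_n\big\}\wedge T,\qquad \xi_n=u_{\theta_n}\ \text{ on }\{\theta_n<T\}.$$
The *pruned strategy* $v$ switches to $\xi_n$ at the stopping time $\theta_n$ whenever $\theta_n<T$. It is extracted from $u$. By right-continuity, its $n$-th switch raises the reward rate by at least $\delta_n$. While $v$ has made exactly $n$ switches, we have $S^{v_t,u_t}_t<\delta_{n+1}$.

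For any strategy $v$, let
$$R(v)=\sum_{0\le t<T}S_t^{v_{t-},v_t}$$
be the total rise of the reward rate at its switches.

**Lemma 1.** *Under Assumption 1, $\sup_v\|R(v)\|_p<\infty$ for every $p$. If Assumption 3 also holds, then $\mathbb P(R(v)\ge r)\le Ke^{-\kappa r^2}$ for all $v$ and all $r\ge0$.*

*Proof.* The process $S^{i_0,v_t}_t$ starts from zero at time $0-$, and its jumps add up to $R(v)$. Therefore
$$R(v)=S_T^{i_0,v_{T-}}-\int_0^Tb_t^{i_0,v_t}dt-\int_0^T\sigma_t^{i_0,v_t}\cdot dW_t .$$
The first claim follows from the Burkholder–Davis–Gundy inequality. Under Assumption 3, the first two terms are at most $K(1+S^*)$ in absolute value, and Gronwall's lemma gives
$$S^*\le K\Big(1+\max_{i,j}\sup_t\Big|\int_0^t\sigma^{i,j}\cdot dW\Big|\Big).$$
All these stochastic integrals have quadratic variation at most $\Lambda^2T$. The exponential martingale inequality gives the second claim. □

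**Lemma 2.** *Let $O(\delta)=\sum_{i\ne j}\int_0^T1_{\{0<S^{i,j}_t<\delta\}}dt$. Under Assumptions 1 and 2, $\|O(\delta)\|_2\le K\delta$ for all $\delta>0$.*

*Proof.* Let $f(y)=\int_0^y(z^+\wedge\delta)\,dz$ and $S=S^{i,j}$. By the Itô–Tanaka formula,
$$\frac12\int_0^T1_{\{0<S_t<\delta\}}|\sigma^{i,j}_t|^2dt=f(S_T)-f(S_0)-\int_0^Tf'(S_t)\,dS_t .$$
Since $|f'|\le\delta$, the right side has $L^4$ norm at most $K\delta$. Multiply by $\sup_t|\sigma^{i,j}_t|^{-2}\in L^4$ and apply Hölder's inequality. □

### 3.2 A Rate Independent of the Costs

**Theorem 1.** *Under Assumptions 1 and 2, for all $k\ge1$ and all cost matrices,*
$$0\le J-J^k\le Kk^{-2}.$$

*Proof.* We use thresholds that start at $1/k$ and grow as the budget is spent. Let $N(u)$ be bounded, and prune $u$ with
$$\delta_n=\frac{k}{(k+1-n)^2}\quad(1\le n\le k),\qquad \delta_{k+1}=\infty. \tag{3.1}$$
The resulting strategy $v$ has $N(v)\le k$. Write $R=R(v)\ge0$. For $n\le N(v)$,
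$$R\ge\delta_1+\dots+\delta_n\ge k\int_{k+1-n}^{k+1}\frac{dx}{x^2}\ge\frac{k}{k+1-n}-1 .$$
On $\{R<k\}$ we have $N(v)<k$, because $\delta_k=k$. On this event, every threshold that is ever in force satisfies
$$\delta_{n+1}=\frac{k}{(k-n)^2}\le\frac{4k}{(k+1-n)^2}\le\frac{4(1+R)^2}{k}. \tag{3.2}$$

By (2.1),
$$H(u)-H(v)\le G:=\int_0^T\big(S_t^{v_t,u_t}\big)^+dt .$$
The variable $G$ vanishes outside the event $B$ that the paths of $u$ and $v$ differ. Put $D_m=4m^2/k$. For $1\le m\le k$, (3.2) gives $G\le D_mO(D_m)$ on $\{m-1\le R<m\}$. On $\{R\ge k\}$ we use $G\le TS^*$. Hölder's inequality and Lemma 2 yield
$$\mathbb EG\le K\,\mathbb P(B)^{1/4}\Big(\sum_{m=1}^k\frac{m^4}{k^2}\,\mathbb P(R\ge m-1)^{1/4}+\mathbb P(R\ge k)^{1/4}\Big).$$
By Lemma 1, $\mathbb P(R\ge m-1)\le Km^{-24}$. Hence
$$\mathbb EH(u)-\mathbb EH(v)\le Kk^{-2}\,\mathbb P(B)^{1/4}. \tag{3.3}$$
Bound $\mathbb P(B)$ by one and take the supremum over $u$. □

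### 3.3 The Hysteresis Band

When $\underline c>0$, pruning at a small enough threshold loses nothing, because the costs saved pay for the rewards missed.

**Proposition 1.** *Suppose that Assumptions 1 and 3 hold and that $\underline c>0$. Put $\delta=\underline c^{1/3}/(24\Lambda^4)$. If $N(u)$ is bounded and $v$ is obtained by pruning $u$ with the constant threshold $\delta$, then $\mathbb EH(v)\ge\mathbb EH(u)$.*

*Proof.* We first build a test function $\phi\in C^1((-\infty,\delta])$ with $\phi(\delta)=0$. Put $y_0=-(1+6\Lambda^4)\delta\ge-1$. Let $\phi'$ vanish on $(-\infty,y_0]$ and at $\delta$, equal $-6\Lambda^2\delta^2$ at $-\delta$, and be linear in between. Then
$$0\le\phi\le24\Lambda^6\delta^3\le\underline c,\qquad \phi''=-\delta/\Lambda^2\ \text{ on }(y_0,-\delta),\qquad \phi''=3\Lambda^2\delta\ \text{ on }(-\delta,\delta).$$
If $|b|\le\Lambda(1+|y|)$, then $|b\phi'(y)|\le12\Lambda^3\delta^2\le\delta/2$. For such $b$ and any $a\in[\Lambda^{-2},\Lambda^2]$ it follows that
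$$\tfrac12a\phi''(y)+b\phi'(y)\ge y,\qquad y<\delta,\quad y\ne y_0,-\delta. \tag{3.4}$$
Indeed, the left side is at least $0$, $-\delta$ and $\delta$ on the three successive intervals.

Next we bound the rewards missed. Let $\tau_1,\tau_2,\ldots$ be the switching times of $u$, with $\tau_n=T$ for $n>N(u)$. On the event $A_n=\{\tau_n<T,\ v_{\tau_n}\ne u_{\tau_n}\}$, let $S$ be the spread $S^{i,j}$ with $i=v_{\tau_n}$ and $j=u_{\tau_n}$. Then $S_{\tau_n}<\delta$. Put
$$\rho_n=\tau_{n+1}\wedge\inf\{t\ge\tau_n:S_t=\delta\},\qquad B_n=A_n\cap\{\rho_n=\tau_{n+1}\}.$$
The two strategies differ exactly on the intervals $[\tau_n,\rho_n)$ for which $A_n$ occurs. Since $S$ spends zero time at any given point, the Itô–Tanaka formula and (3.4) give
$$\mathbb E\Big[1_{A_n}\int_{\tau_n}^{\rho_n}S_t\,dt\Big]\le\mathbb E\big[1_{A_n}(\phi(S_{\rho_n})-\phi(S_{\tau_n}))\big]\le\underline c\,\mathbb P(B_n). \tag{3.5}$$

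Finally we bound the costs saved. Consider
$$\Theta_t=\Gamma_t(u)-\Gamma_t(v)-C_{v_t,u_t},\qquad\Theta_{0-}=0 .$$
When both strategies switch at once, let $u$ move first. A switch of $v$ goes to the current regime of $u$ and leaves $\Theta$ unchanged. A switch of $u$ from $j$ to $l$, made while $v$ is in regime $i$, adds $C_{i,j}+C_{j,l}-C_{i,l}$ to $\Theta$. This is zero if $i=j$ and at least $\underline c$ otherwise.

Thus on $B_n\cap\{\tau_{n+1}<T\}$ the process $\Theta$ gains at least $\underline c$ at $\tau_{n+1}$. On $B_n\cap\{\tau_{n+1}=T\}$, which occurs for at most one $n$, we have $C_{v_{T-},u_{T-}}\ge\underline c$. Therefore
$$\Gamma(u)-\Gamma(v)=\Theta_{T-}+C_{v_{T-},u_{T-}}\ge\underline c\sum_n1_{B_n}.$$
In expectation this dominates the sum over $n$ of (3.5). □

**Theorem 2.** *Under Assumptions 1 and 3, for all $k\ge1$,*
$$J-J^k\le Kk^{-2}\exp\big(-\kappa\,\underline c^{2/3}k^2\big).$$

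*Proof.* Let $\delta=\underline c^{1/3}/(24\Lambda^4)$. If $k\delta<4$, the claim follows from Theorem 1, so assume $k\delta\ge4$. By Proposition 1, $J$ is the supremum over strategies $u$ with $N(u)$ bounded whose switches all raise the reward rate by at least $\delta$.

Prune such a $u$ with the thresholds (3.1). For $n\le\lceil k/2\rceil$ we have $\delta_n\le4/k\le\delta$, so $v$ copies the first $\lceil k/2\rceil$ switches of $u$. On the event $B$ all these switches take place, and hence $R(v)\ge k\delta/2$. Lemma 1 gives $\mathbb P(B)\le Ke^{-\kappa k^2\delta^2}$. Insert this in (3.3). □

*Remark 1.* The turbine model of [14, Section 2.2] has $C_{i,j}=c|i-j|$, so that $\underline c=0$ when $M\ge3$. In that model $m\mapsto\Psi^m_t$ is concave. Under this concavity and Assumptions 1 and 3, Theorem 2 holds with $c$ in place of $\underline c$.

To see this, put $e^m=1_{\{u\ge m\}}$, so that
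$$H(u)=\int_0^T\Psi^0_t\,dt+\sum_{m=1}^{M-1}\Big(\int_0^Te^m_tS^{m-1,m}_t\,dt-cN(e^m)\Big).$$
Apply Theorem 2 to each of these two-regime problems with budget $\lfloor k/(M-1)\rfloor$, and add up the resulting $\{0,1\}$-valued strategies. The sum has at most $k$ switches. By concavity it earns at least the sum of the separate rewards, and it pays at most the sum of the separate costs. Theorem 1 covers $k<M-1$.

## 4 A Matching Lower Bound

Assumptions 1 and 3 are in force throughout this section. We show that the best regime changes many times with at least Gaussian probability, and that a strategy which misses these changes can be improved.

### 4.1 Changes of Leader

The *lead* of regime $l$ is $L^l_t=\min_{j\ne l}S^{j,l}_t$. At most one regime has a positive lead at any time. Fix $A\ge1$ and $0<\delta\le A$. The constants of this subsection may depend on $A$, but not on $\delta$.

Let $\zeta_0=0$, and let $l_0$ be a regime with the largest reward at time $0$. Let $\zeta_n$ be the first time after $\zeta_{n-1}$ at which some regime $l_n\ne l_{n-1}$ has lead $3\delta$, with $\zeta_n=\infty$ if there is none. We call $\zeta_1,\zeta_2,\ldots$ the *changes*, and we call $l_n$ the *incumbent* on $[\zeta_n,\zeta_{n+1})$. A time is *contested* if the incumbent's lead is then at most $3\delta$. Every change is a contested time.

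**Lemma 3.** *There are $\kappa_1\in(0,1]$ and $K$ with the following property. Let $\delta\le r\le A+s_0$ and $0<h\le\kappa_1r^2$, and let $\theta\le T-h$ be a stopping time. On the event that the incumbent's lead at $\theta$ is at most $3r$,*
$$\mathbb P\big(\text{a change occurs in }(\theta,\theta+h]\ \big|\ \mathcal F_\theta\big)\ge e^{-Kr^2/h}.$$

*Proof.* We use a change of measure to push the pairs of regimes apart one at a time, by decreasing amounts.

List the $q=M(M-1)/2$ unordered pairs, beginning with the incumbent $i$ and its best rival $j$ at time $\theta$. Split $[\theta,\theta+h]$ into $q$ equal stages. Put $S^{(1)}=S^{i,j}$, so that $S^{(1)}_\theta\ge-3r$. For $m\ge2$, let $S^{(m)}$ be the spread of the $m$-th pair, oriented to be nonnegative at the start of stage $m$. Denote the volatility of $S^{(m)}$ by $\sigma^{(m)}$. Define $r_q,\ldots,r_1$ by
$$r_m=5r+2\Lambda^2\sum_{m'>m}r_{m'},$$
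so that $5r\le r_m\le r_1\le Kr$. During stage $m$ set
$$\vartheta_t=\frac{2r_mq}{h}\,\frac{\sigma_t^{(m)}}{|\sigma_t^{(m)}|^2},$$
and set $\vartheta=0$ outside $[\theta,\theta+h]$. Then $|\vartheta|\le Kr/h$.

Let $\mathbb Q$ be the Girsanov measure under which $W^{\mathbb Q}=W-\int\vartheta\,dt$ is a Brownian motion. During stage $m$, the added drift raises $S^{(m)}$ by $2r_m$ and moves any other spread by at most $2\Lambda^2r_m$.

Let $E$ be the event that every $\int\sigma^{i',j'}\cdot dW^{\mathbb Q}$ has oscillation at most $r$ on $[\theta,\theta+h]$ and that $\int\vartheta\cdot dW^{\mathbb Q}\le Kr/\sqrt h$. For small $\kappa_1$ and large $K$, Doob's inequality gives $\mathbb Q(E\mid\mathcal F_\theta)\ge1/2$. We also take $\kappa_1$ so small that $\Lambda(1+2r_1)h\le r$. The original drift then moves a spread by at most $r$ as long as that spread stays in $[-2r_1,2r_1]$.

On $E$, the spread $S^{(m)}$ is at least $r_m$ at some time in stage $m$. Otherwise it would stay in $[-5r,r_m)$ and yet finish the stage at or above $-5r+2r_m\ge r_m$. After the last time in $[\theta,\theta+h]$ at which it is at least $r_m$, it loses at most
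$$2r+2\Lambda^2\sum_{m'>m}r_{m'}=r_m-3r .$$
Thus $S^{(m)}_{\theta+h}\ge3r$ for all $m$. At time $\theta+h$ the best regime is therefore different from $i$ and has lead at least $3\delta$, so a change has occurred.

Finally, on $E$,
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(-\int\vartheta\cdot dW^{\mathbb Q}-\frac12\int|\vartheta|^2dt\Big)\ge e^{-Kr^2/h}.$$
Since $r^2/h\ge1$, the factor $1/2$ can be absorbed in $K$. □

Lemma 3 gives up a constant factor of probability for each change. The next lemma obtains many changes for the same price, given more time.

**Lemma 4.** *There are $K_1\ge1$ and $\ell_0>0$ with the following property. Let $\theta\le T/2$ be a contested stopping time, and let $m\ge1$ be an integer with $\ell:=K_1m\delta\le\ell_0$. Then, with conditional probability at least $1/2$, there are at least $m$ changes in $(\theta,\theta+\ell^2]$.*

*Proof.* Take $\ell_0^2\le T/4$ and put $h=\kappa_1\delta^2\le\ell^2$. We proceed in rounds, the first starting at $\theta$. A round starts at a contested time $\theta'$, with incumbent $i$ and best rival $j$. The process $Y=S^{j,i}-3\delta$ then satisfies $Y_{\theta'}\le0$. The round ends at $T$ or at the first of the following events:

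- a change, which we call a *success*;
- a time $t\ge\theta'+h$ with $Y_t\le0$, a *return*;
- a time $t\ge\theta'+h$ with $Y_t\ge\ell$, an *escape*.

We stop after $m$ successes, after an escape, or when a round ends at or after $\theta+\ell^2$. Otherwise the round ends at a contested time, and the next one begins.

By Lemma 3 with $r=\delta$, each round succeeds with conditional probability at least a constant $p>0$. The expected number of rounds is therefore at most $m/p$.

Consider one round, and condition on its start. Gronwall's lemma, applied after the last time at which $Y\le0$, gives $\mathbb EY^+_{\theta'+h}\le K\sqrt h\le K\delta$. Let $f(y)=1-(1-y/\ell)^2$. While $0<Y<\ell$, the drift of $f(Y)$ is at most
$$-\frac1{\Lambda^2\ell^2}+\frac{2\Lambda(1+4\ell)}{\ell}\le-\frac1{2\Lambda^2\ell^2},$$
provided $\ell_0$ is small. Also $f(\ell)=1$, and $0\le f(y)\le2y/\ell$ on $[0,\ell]$. Itô's formula from time $\theta'+h$ on therefore gives
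$$\mathbb P(\text{escape})+\frac{\mathbb E[\text{duration}]}{\ell^2}\le\frac{K\,\mathbb EY^+_{\theta'+h}}{\ell}+\frac h{\ell^2}\le\frac{K\delta}{\ell}.$$

Summed over the rounds, the right side is at most $K/(pK_1)$ in expectation. This is at most $1/2$ for large $K_1$. By Markov's inequality, with probability at least $1/2$ there is no escape and the total duration is less than $\ell^2$. In that case the procedure ends with $m$ successes. □

**Proposition 2.** *For every integer $n\ge1/\delta$, we have $\mathbb P(\zeta_n\le T/2)\ge e^{-Kn^2\delta^2}$.*

*Proof.* Lemma 3 with $\theta=0$ and $r=A+s_0$ gives $\mathbb P(\zeta_1\le T/4)\ge\kappa$. Since $n\delta\ge1$, this constant can be absorbed in the exponential. It remains to produce $n$ further changes within time $T/4$. Put
$$\eta=\min\{1,\ \ell_0/K_1,\ T/(8K_1^2)\},\qquad m=\lfloor\eta/(n\delta^2)\rfloor .$$

Suppose $m\ge1$. Then $m\le n$ and $K_1m\delta\le\ell_0$. Apply Lemma 4 successively at $\zeta_1,\zeta_{1+m},\ldots$, in total
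$$\lceil n/m\rceil\le2n/m\le4n^2\delta^2/\eta$$
times. The time used is at most $2nmK_1^2\delta^2\le T/4$, and the probability is at least $2^{-4n^2\delta^2/\eta}$.

Suppose $m=0$, that is, $n\delta^2>\eta$. Apply Lemma 3 at $n$ successive changes, with $r=\delta$ and $h=\min\{T/4,\kappa_1\eta\}/n\le\kappa_1\delta^2$. The time used is at most $T/4$. The probability is at least $\exp(-Kn\delta^2/h)$, which has the required form. □

### 4.2 The Cost of Missed Changes

**Theorem 3.** *Under Assumptions 1 and 3, for all $k\ge1$,*
$$J-J^k\ge\kappa\,k^{-2}\exp\big(-K\bar c^{2/3}k^2\big).$$

*Proof.* Put $\delta=\max\{A\bar c^{1/3},1/k\}\le A$, where $A\ge1$ is chosen below. Given $u$ with $N(u)\le k$, we construct a better strategy $v$ that moves to the leading regime during certain episodes.

An episode starts at the first time $\alpha\le T/2$, from the end of the previous episode on, at which some regime $l\ne u_\alpha$ has lead $2\delta$. It ends at the first later time $\beta$ at which $u_\beta=l$ or $L^l_\beta=\delta$, or else at $\beta=T$. By right-continuity of $u$, the intervals $[\alpha,\beta]$ are disjoint. There are finitely many of them, because the leads are continuous and $N(u)$ is finite. Let $v=l$ on each $[\alpha,\beta)$, and $v=u$ elsewhere.

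During an episode, $v$ earns at least $\delta(\beta-\alpha)$ more than $u$. If the episode ends with $u_\beta=l$, the triangle inequality shows that $v$ pays no more than $u$ on $[\alpha,\beta]$. Otherwise it pays at most $2\bar c$ more.

Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose $j^*$ with $S^{j^*,l}_\alpha=2\delta$. The nonnegative process
$$\chi\big(S_t^{j^*,l}/\delta-2\big)+\sum_{j\ne l}\chi\big(2-S_t^{j,l}/\delta\big)$$
vanishes at $\alpha$, and it is at least one when $L^l_t\in\{\delta,3\delta\}$. Its volatility is bounded. Its drift is at most $K_2(1+\delta^{-2})$, where $K_2$ depends only on $M$ and $\Lambda$. With $D=\mathbb E[\beta-\alpha\mid\mathcal F_\alpha]$, we obtain
$$\mathbb P\big(L^l\text{ hits }\{\delta,3\delta\}\text{ in }[\alpha,\beta]\ \big|\ \mathcal F_\alpha\big)\le K_2(1+\delta^{-2})D. \tag{4.1}$$
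Moreover $\mathbb P(\beta=T\mid\mathcal F_\alpha)\le2D/T$. The conditional expected net gain from the episode is thus at least
$$\Big(\delta-2\bar c\,\big[K_2(1+\delta^{-2})+2/T\big]\Big)D .$$
Since $\bar c\le\delta/A$ and $\bar c\,\delta^{-2}\le\delta/A^3$, we can fix $A=A(M,T,\Lambda)$ so that this is at least $\delta D/2$.

Call the episode *productive* if $L^l$ reaches $3\delta$ in $[\alpha,\beta]$. By (4.1) and $\delta\le A$, the gain $\delta D/2$ is at least $\kappa\delta^3$ times the conditional probability of being productive. The durations add up to at most $T$, so we may sum over the episodes:
$$J-\mathbb EH(u)\ge\mathbb EH(v)-\mathbb EH(u)\ge\kappa\delta^3\,\mathbb E[\text{number of productive episodes}]. \tag{4.2}$$

Now work on $\{\zeta_{4k}\le T/2\}$. For $1\le n\le4k$, let $a_n\in(\zeta_{n-1},\zeta_n)$ be the last time before $\zeta_n$ at which $l_n$ has lead $2\delta$. Say that change $n$ is *missed* if $u\ne l_n$ throughout $[a_n,\zeta_n]$. In that case $a_n$ belongs to an episode for $l_n$. This episode lasts through $\zeta_n$, so it is productive. Different missed changes give different episodes, because the leader is constant during an episode.

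If neither of the changes $2j-1$ and $2j$ is missed, then $u$ switches in $(a_{2j-1},\zeta_{2j}]$. These $2k$ intervals are disjoint and $N(u)\le k$, so at least $k$ changes are missed. By (4.2) and Proposition 2,
$$J-\mathbb EH(u)\ge\kappa\,k\delta^3e^{-Kk^2\delta^2}.$$
It remains to note that $k\delta^3\ge k^{-2}$ and $k^2\delta^2\le1+A^2\bar c^{2/3}k^2$. □

## 5 Discretization Error

Let $t_m=m\Delta t$ be a uniform grid of $[0,T]$. For $t\in[t_m,t_{m+1})$ write $\underline t=t_m$ and $\bar t=t_{m+1}$. For a strategy that switches only at grid points, put
$$H^\Delta(u)=\int_0^T\Psi_{\underline t}^{u_t}\,dt-\Gamma(u).$$
Let $J^{k,\Delta}$ be the supremum of $\mathbb EH^\Delta(u)$ over such strategies with $N(u)\le k$. This is the output of the backward scheme (4.13) of [14] when the state is sampled exactly. We allow $k=\infty$, with $J^\infty=J$.

### 5.1 Itô Rewards

Rounding every switching time to the grid produces one error term per switch. We avoid this by averaging over a time shift, a device related to Krylov's shaking of coefficients [11].

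**Theorem 4.** *Under Assumption 1, for all $k\le\infty$ and all cost matrices,*
$$|J^k-J^{k,\Delta}|\le\Delta t\ \mathbb E\Big[2\Psi^*+T\max_i\sup_t|b^i_t|\Big].$$

*Proof.* Let $N(u)\le k$, with $N(u)$ bounded. For $s\in[0,\Delta t)$, define a grid strategy by $v^s=i_0$ on $[0,t_1)$ and $v^s=u_{t_{m-1}+s}$ on $[t_m,t_{m+1})$ for $m\ge1$. It is adapted and extracted from $u$. By (2.1), it has at most $k$ switches and
$$\frac1{\Delta t}\int_0^{\Delta t}H^\Delta(v^s)\,ds\ge\Psi_0^{i_0}\Delta t+\int_0^{T-\Delta t}\Psi_{\bar t}^{u_t}\,dt-\Gamma(u).$$
Consequently
$$\mathbb EH(u)-J^{k,\Delta}\le2\Delta t\,\mathbb E\Psi^*+\mathbb E\int_0^{T-\Delta t}\big(\Psi_t^{u_t}-\Psi_{\bar t}^{u_t}\big)dt. \tag{5.1}$$
In the other direction, a grid strategy $u$ with $N(u)\le k$ satisfies
$$\mathbb EH^\Delta(u)-J^k\le\mathbb E\int_0^T\big(\Psi_{\underline t}^{u_t}-\Psi_t^{u_t}\big)dt. \tag{5.2}$$
In both integrands, the regime $u_t$ is known at the earlier of the two times. The martingale increment thus has mean zero, and each integrand has expectation at most $\Delta t\,\mathbb E\max_i\sup_t|b_t^i|$. □

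*Remark 2.* The order $\Delta t$ is attained. Take $\Psi^0=0$, $\Psi^1=W$ and zero costs. Then $J=\int_0^T\sqrt{t/2\pi}\,dt$, and $J^{\infty,\Delta}$ is the left Riemann sum of this integral. The difference is asymptotic to $\frac12\Delta t\sqrt{T/2\pi}$.

*Remark 3.* With $\Delta t=T/k$, Theorem 4 gives $J-J^k\le K/k$ under Assumption 1 alone. This order is optimal over models with uniformly bounded coefficients. Take $T=1$, zero costs, $\Psi^0=0$ and $\Psi^1_t=\sin(4\pi kt)/(2k)$. At least $k$ of the $2k$ periods contain no switch in their interior, and each of these loses $1/(4\pi k^2)$. So the constant in Theorem 1 must depend on the nondegeneracy.

### 5.2 Lipschitz Rewards

The rewards in [14, Theorem 6] are Lipschitz functions of a diffusion. They need not be semimartingales, and their spreads may degenerate. For fixed positive costs, the Gaussian decay and the first order bound both persist.

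**Theorem 5.** *Let $(\mathcal F_t)$ be the Brownian filtration. Let $dX_t=\mu(X_t)\,dt+\Sigma(X_t)\,dW_t$, with $\mu,\Sigma$ bounded and Lipschitz and $\Sigma\Sigma^\top$ uniformly elliptic. Let $\Psi^i_t=\psi_i(X_t)$ with $\psi_i$ Lipschitz, and suppose $c_0=\min_{i\ne j}C_{i,j}>0$. Then for all $k$ and $\Delta t$,*
$$J-J^k\le Ke^{-\kappa k^2},\qquad |J^k-J^{k,\Delta}|\le K\Delta t .$$
*Here $K$ and $\kappa$ may depend on the costs.*

*Proof.* We begin with the first bound. Let $J(t,x,i)$ be the value function. It is Lipschitz in $x$ by the usual flow estimate [14, Lemma 1]. By time homogeneity, changing $t$ amounts to changing the horizon. Hence
$$|J(t,x,i)-J(t',x',i)|\le K\big(|x-x'|+(1+|x|)|t-t'|\big). \tag{5.3}$$
By [7, Theorems 1 and 2 and Section 5], there is an optimal strategy $u^*$ with finitely many switches, which switches only when the value equals the obstacle. In particular, at a switch from $i$ to $j$ at time $\tau$,
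$$J(\tau,X_\tau,j)-J(\tau,X_\tau,i)\ge c_0 .$$

Any $M$ consecutive switches contain a cycle of regimes. Add the last inequality along the cycle. The sum would vanish if all its terms were evaluated at one point $(t,x)$. By (5.3), the time interval $I$ spanned by the cycle therefore satisfies
$$c_0\le K\Big(\operatorname{osc}_IX+\big(1+\sup_t|X_t|\big)|I|\Big).$$

The martingale part of the $a$-th coordinate of $X$ is a time change of a Brownian motion $B^a$ on a fixed interval $[0,T']$. Let $V^a_n$ be the supremum of $\sum_{j\le n}|B^a_{s'_j}-B^a_{s_j}|$ over $n$ nonoverlapping intervals $[s_j,s'_j]\subset[0,T']$. On $\{N(u^*)\ge nM\}$ we can sum over $n$ successive cycles, which gives
$$nc_0\le K\Big(1+\sum_aV_n^a\Big).$$

The $1/3$-Hölder norm of $B^a$ is integrable, so $\mathbb EV^a_n\le Kn^{2/3}$. Also, $V^a_n$ is a supremum of centered jointly Gaussian variables of variance at most $T'$. The Borell–TIS inequality [2, Theorem 2.1.1] gives
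$$\mathbb P(V_n^a\ge\mathbb EV_n^a+r)\le e^{-r^2/(2T')}.$$
It follows that $\mathbb P(N(u^*)>k)\le Ke^{-\kappa k^2}$. Freezing $u^*$ after $k$ switches loses at most $2T\|\Psi^*\|_2\,\mathbb P(N(u^*)>k)^{1/2}$, which proves the first bound.

For the second bound, note that (5.1) and (5.2) did not use Assumption 1. In each of them we may restrict to strategies that do at least as well as never switching. Such strategies satisfy $c_0\,\mathbb EN(u)\le2T\,\mathbb E\Psi^*$.

The transition density of $X$ obeys
$$|\partial_sp(s,x,y)|\le Ks^{-1-d/2}e^{-\kappa|x-y|^2/s},\qquad 0<s\le T$$
by [13, Chapter IV, §13], where now $d$ is the dimension of $X$. Integrating against $\psi_j(y)-\psi_j(x)$ gives $|\partial_sP_s\psi_j(x)|\le Ks^{-1/2}$ for the transition semigroup $P_s$. So $s\mapsto P_s\psi_j(x)$ has total variation at most $K$ on $[0,T]$, uniformly in $x$.

By the strong Markov property, for every regime $j$ and stopping time $\tau\le T-\Delta t$,
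$$\Big|\,\mathbb E\Big[\int_\tau^{T-\Delta t}\big(\psi_j(X_t)-\psi_j(X_{\bar t})\big)dt\ \Big|\ \mathcal F_\tau\Big]\Big|\le K\Delta t .$$
The same holds with $\underline t$ in place of $\bar t$ and upper limit $T$, if $\tau$ takes values in the grid. The integral between two consecutive switches is a difference of two such integrals. Hence the integral terms in (5.1) and (5.2) are at most $K\Delta t\,(1+\mathbb EN(u))\le K\Delta t$. □

### 5.3 Total Error

**Corollary 1.** *Suppose that Assumptions 1 and 3 hold and that every switch costs $c\in[0,1]$. Then for all $k\ge1$,*
$$|J-J^{k,\Delta}|\le K\big(\Delta t+k^{-2}e^{-\kappa c^{2/3}k^2}\big).$$
*For $0<\varepsilon\le1$, the least $k\ge1$ with $J-J^k\le\varepsilon$ lies between two constant multiples of (1.1), uniformly in $c$ and $\varepsilon$. For $c=0$, (1.1) is read as $\varepsilon^{-1/2}$.*

*Proof.* The first claim combines Theorems 2 and 4. The second is immediate from Theorems 2 and 3 when $c=0$. For $c>0$, put $x=c^{2/3}k^2$ and $y=c^{2/3}/\varepsilon$. By the same two theorems, $xe^{\kappa x}\ge Ky$ is sufficient and $xe^{Kx}\ge\kappa y$ is necessary. In both cases the threshold in $x$ is comparable to $\log(1+y)$. Rounding $k$ to an integer is harmless, since (1.1) is at least $\sqrt{\log2}$. □

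Exact sampling is available for the Gaussian price models of [14, Section 4.8]. If $X$ is replaced by an approximation $X^\Delta$ and the rewards are Lipschitz, the expected payoff of every grid strategy changes by at most $K\max_m\mathbb E|X_{t_m}-X^\Delta_{t_m}|$. This term must then be added to our bounds. It does not depend on $k$ or on the costs, but for a general Euler scheme it is only $O(\sqrt{\Delta t})$.

## 6 Conclusion and Future Research

For uniformly nondegenerate spreads and comparable $\underline c$ and $\bar c$, Theorems 2 and 3 identify the error of recursive optimal stopping up to the constants in the prefactor and the exponent. With Theorem 4, they show how to choose the number of layers and the time step even when switching is nearly free.

Several questions remain. We have not identified the constants. Outside the setting of Remark 1, our two bounds do not match when $\underline c$ is much smaller than $\bar c$. Pruning relies on the prices being unaffected by the strategy, so storage problems would need a further idea. Finally, the regression and sampling errors of the Monte Carlo scheme are not treated here.
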